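# Sampling the Minority Less Often Reduces Shortcut Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for shortcut learning is to fill half of every mini-batch with minority samples. We ask which share is right when importance weights keep the training objective fixed. We answer this for logistic regression with weight decay in the four-point model with high-dimensional noise coordinates. For stochastic gradient descent (SGD) with a fixed data order, we compute the limiting classifier to all orders in the ratio of learning rate to batch size, under an explicit stability condition. Its spurious weight strictly *increases* with the minority share. For the group-balanced objective, exactly one share makes this weight vanish. That share is *smaller* than the minority's share of the dataset, and it depends on neither the shortcut strength nor the noise level. Upweighting and upsampling, which optimize the same strongly convex function, can have worst-group accuracies tending to one and to zero under identical hyperparameters. This separation also holds for reshuffled and independently drawn batches.

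## 1 Introduction

A classifier that relies on a shortcut fails on the groups where the shortcut disagrees with the label (Geirhos et al., 2020). Overparameterized models are especially exposed. They can fit the majority with the shortcut and memorize the minority, even when an invariant feature determines the label (Sagawa et al., 2020; Puli et al., 2023).

Mirzaie et al. (2026) argue that SGD resists shortcuts through its implicit regularization. In their two-dimensional analysis, the benefit is proportional to $\mathsf{Var}(\rho_{1:m})$, the variance of the minority fraction across mini-batches. With group labels, however, one can pin this fraction to a constant $q$, as group-balanced batching does with $q=1/2$. The variance is then zero, and in two dimensions every choice of $q$ gives exactly the iterates of full-batch gradient descent.

Does the pinned fraction matter once the model can memorize, and if so, what should it be? To study this we keep the noise coordinates that Mirzaie et al. introduce in their Definition A.1 and then set aside.

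### 1.1 Four-Point Model with Noise Coordinates

**Definition 1.1** (Data Model). Fix $B>1$ and $\gamma>0$. A sample with label $y\in\{\pm1\}$ and spurious attribute $z\in\{\pm 1\}$ belongs to the group $s=yz\in\{+,-\}$. Its feature vector, multiplied by $y$, is
$$x=(a_s,\xi),\qquad a_\pm=(1,\pm B),\qquad \xi\sim\mathcal N\big(0,\tfrac{\sigma^2}{d}I_d\big),\qquad \sigma^2=\gamma n .$$
The training set has $n_+$ majority and $n_-$ minority samples, with $n=n_++n_-$ and independent noise vectors.

The $1/d$ scaling follows Sagawa et al. (2020). Write $w=(v,w_\xi)$ with $v=(w_y,w_z)$. The worst-group accuracy (WGA) is the smaller of the two groups' test accuracies. For weights $\omega_\pm>0$ summing to one, the objective is
$$C(w)=\sum_s\frac{\omega_s}{n_s}\sum_{i\in\text{group }s}\log\big(1+e^{-w^\top x_i}\big)+\frac\lambda2\|w\|^2,\qquad\lambda>0 .$$
We call it *balanced* if $\omega_\pm=1/2$. Let $g(t)=1/(1+e^t)$.

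**Definition 1.2** (Stratified SGD). Start from $w_0=0$. At step $k$, take a set $I_{s,k}$ of $b_s$ samples from each group and put
$$w_{k+1}=(1-\epsilon\lambda)w_k+\epsilon\sum_s\frac{\omega_s}{b_s}\sum_{i\in I_{s,k}}g(w_k^\top x_i)\,x_i .$$
Here $m_s=n_s/b_s$ is an integer. The sets are chosen independently of the noise, in one of three ways.

- *Fixed order:* group $s$ is split once into $m_s$ blocks, which are visited cyclically.
- *Reshuffled:* a fresh uniform split is drawn for each pass through the group.
- *Independent:* each $I_{s,k}$ is a fresh uniform subset.

The batch size is $b=b_++b_-$, and the minority share is $b_-/b$. The objective does not depend on this share. For the balanced objective, the share $n_-/n$ is **upweighting** and the share $1/2$ is **upsampling**.

### 1.2 Our Contribution

- We find the exact limit of fixed-order SGD and prove that the iterates approach it (Theorem 3.1).
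- We show that the spurious weight increases with the minority share. We identify the unique share that removes it, also for several simultaneous shortcuts (Theorem 3.2).
- We show that upweighting succeeds and upsampling fails over a range of learning rates whose endpoints have ratio of order $n/n_-$. Upweighting stays ahead when each method gets its own learning rate (Corollary 3.3).
- We extend the separation to both random samplers, with no stability condition (Theorem 3.4 and Corollary 3.5).

## 2 The Core Idea: Forgetting Between Visits

The noise vectors are nearly orthogonal. Hence the training margin of sample $i$ is approximately $a_s^\top v+S_i$, where the *memory* $S_i$ comes from earlier updates on that same sample. A test point has no such term. A well-memorized minority sample has a small gradient, so it stops correcting $w_z$ even while fresh minority points are misclassified.

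Under a fixed order, $S_i$ jumps at each visit and then shrinks by a factor of about $e^{-\tau_s}$ before the next, where $\tau_s\approx\epsilon\lambda m_s$. **SGD therefore evaluates each gradient at the moment when the sample is least memorized.** For such a sawtooth, the ratio of minimum to mean and the ratio of mean square to squared mean are
$$T(\tau_s)=\frac{\tau_s}{e^{\tau_s}-1},\qquad U(\tau_s)=\frac{\tau_s}{2}\coth\frac{\tau_s}{2}.$$
On $(0,\infty)$, $T$ strictly decreases from $1$ to $0$, and $U$ strictly increases from $1$.

Let $A_s$ be the total coefficient of group $s$ when $w$ is expanded in the training samples. The mean memory in that group is $(\sigma^2/n_s)A_s$. The memory seen by the gradients is $c_sA_s$, with $c_s\approx(\sigma^2/n_s)T(\tau_s)$. Balancing gradients against weight decay suggests
$$\lambda A_s=\omega_s\,g(t_s+c_sA_s),\qquad t_\pm=(B^2+1)A_\pm-(B^2-1)A_\mp . \tag{1}$$
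For each $c=(c_+,c_-)\in[0,\infty)^2$, this system has a unique solution $A(c)$ (Lemma A.1). It defines
$$v(c)=(w_y^\star,w_z^\star)=\big(A_++A_-,\ B(A_+-A_-)\big),$$
and $t_s=a_s^\top v(c)$ is the mean test margin of group $s$.

The factor $1/n_s$ makes the minority easier to memorize. Visiting it less often, with proportionally larger updates, lowers $T(\tau_-)$ and can cancel this factor exactly.

## 3 Main Results

Throughout, $B,\gamma,\lambda,\omega_\pm$ are fixed, and $n\to\infty$ with
$$\frac{n_-}{n}\to\rho\in(0,\tfrac12),\quad \frac{b_-}{b}\to q\in(0,1),\quad \frac{\epsilon\lambda n}{b}\to\tau\in(0,\infty),\quad \frac bn\to0,\quad \frac{d}{n\log^2n}\to\infty .$$
The number of steps $K=K_n$ is any deterministic sequence with $\epsilon K\to\infty$. Put $(\rho_+,\rho_-)=(1-\rho,\rho)$, $(q_+,q_-)=(1-q,q)$, and
$$\gamma_s=\gamma/\rho_s,\qquad \tau_s=\tau\rho_s/q_s .$$
Limits of random quantities are in probability.

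**Theorem 3.1** (Main Result on Fixed-Order SGD). *Assume*
$$\frac{\omega_s\gamma_s\tau_s}{e^{\tau_s}+1}<4\lambda\qquad\text{for each group } s. \tag{2}$$
*Let $A$ and $t$ solve (1) with $c_s=\gamma_sT(\tau_s)$. Then fixed-order SGD satisfies*
$$v_K\to v(c),\qquad \|w_{\xi,K}\|^2\to\nu^2:=\sum_s\gamma_sU(\tau_s)A_s^2 .$$
*If $\min_st_s<0$, then $\mathrm{WGA}\to0$. If $\min_st_s>0$, then $\mathrm{WGA}\to1$ with error exponent*
$$-\frac nd\log(1-\mathrm{WGA})\to\mathcal E:=\frac{\min_s t_s^2}{2\gamma\nu^2}.$$
*These conclusions hold for the average of $w_{K+1},\dots,w_{2K}$ with $U$ replaced by $1$. They hold for the minimizer of $C$, without (2), with both $T$ and $U$ replaced by $1$.*

The proof is in Appendix A.3. Since $x/(e^x+1)<2/7$, condition (2) holds **for all $\tau$ and $q$** whenever $\omega_s\gamma_s\le14\lambda$ for both groups. The usual requirement that each individual step be nonexpansive would give (2) with $2$ in place of $e^{\tau_s}+1$. The theorem thus allows exponentially larger updates.

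**Theorem 3.2** (Main Result on Batch Composition). *Fix $\tau>0$ and let $c_s=\gamma_sT(\tau_s)$.*

*(a) For any weights $\omega$, the spurious weight $w_z^\star$ strictly increases with $q$, and the minority margin $t_-$ strictly decreases.*

*(b) For the balanced objective, $w_z^\star$ has the sign of $q-q^\star$, where $q^\star$ is the unique root in $(0,1)$ of*
$$q\big(e^{\tau\rho/q}-1\big)=(1-q)\big(e^{\tau(1-\rho)/(1-q)}-1\big). \tag{3}$$
*We have $q^\star<\rho$, and $q^\star\sim\tau\rho/\log(1/\rho)$ as $\rho\to0$. If $\gamma\le4\lambda$, then (2) holds at $q^\star$ for every $B,\rho,\tau$, so fixed-order SGD has $w_{z,K}\to0$ and $\mathrm{WGA}\to1$.*

*(c) Consider $p$ shortcuts, with groups $s\in\{\pm\}^p$, signals $a_s=(1,s_1B_1,\dots,s_pB_p)$, fractions $\rho_s>0$ and equal weights. There is a unique vector of shares $(q_s)$ for which $q_s(e^{\tau\rho_s/q_s}-1)$ is the same in all groups. With these shares, and under (2), all $p$ spurious weights of fixed-order SGD tend to zero.*

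Rule (3) uses only the group sizes and the hyperparameters. In particular, it does not involve $B$ or $\gamma$.

At $q^\star$, the averaged iterate has $\mathcal E=2\rho(1-\rho)/\gamma^2$. This is the best exponent among all vectors with $w_z=0$ in the span of the data. If the majority is first subsampled to size $n_-$, the corresponding bound is only $\rho/\gamma^2$ (Appendix A.3).

We next compare the two standard shares. For the balanced objective, Lemma A.1 gives an explicit increasing function $c^\dagger$, depending only on $B$ and $\lambda$, such that $t_-$ has the sign of $c^\dagger(c_+)-c_-$.

**Corollary 3.3** (Upweighting versus Upsampling). *Consider fixed-order runs on the balanced objective that satisfy (2).*

*(a) Suppose $\gamma_->c^\dagger(\gamma_+)$, so that the minimizer of $C$ has $\mathrm{WGA}\to0$. Define $\tau_1<\tau_2$ by $\gamma_-T(\tau_1)=c^\dagger(\gamma_+)$ and $\gamma_-T(\tau_2)=c^\dagger(0)$. If*
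$$\tau_2\le\tau\le\frac{\tau_1}{2\rho},$$
*then $\mathrm{WGA}\to1$ under upweighting and $\mathrm{WGA}\to0$ under upsampling. As $\rho\to0$ with $\gamma_-$ fixed, $\tau_1\to\tau_2$.*

*(b) Suppose upsampling with parameter $\tau$ has $t_->0$. Then upweighting with parameter $2\rho\tau$ satisfies (2) and has a strictly larger error exponent.*

For the random samplers, the gaps between visits fluctuate. We identify the two extremes, where $T$ is close to $1$ or to $0$.

**Theorem 3.4** (Main Result on Random Samplers). *Use reshuffled or independent batches, with any weights. For each group, choose $(c_s,\delta_s)$ to be either $(\gamma_s,\tau_s^{1/2})$ or $(0,\tau_s^{-1/2})$. Then*
$$\limsup_{n\to\infty}\ \mathbb E\,\|v_K-v(c)\|\le C_0(\delta_++\delta_-),$$
*where $C_0$ depends only on $B$, $\lambda$ and $\gamma_-$.*

**Corollary 3.5** (Separation for Random Samplers). *Take the balanced objective, $\gamma_->c^\dagger(0)$ and $\zeta\in(0,1)$. There is a constant $C_1=C_1(B,\lambda,\gamma_-,\zeta)$ such that the following holds for either random sampler. If $C_1\le\tau\le1/(C_1\rho)$ and $n$ is large, then with probability at least $1-\zeta$, upweighting has $\mathrm{WGA}\ge1-\zeta$ and upsampling has $\mathrm{WGA}\le\zeta$.*

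Both are proved in Appendix A.4.

## 4 A Numerical Illustration

Take the balanced objective with $B=3$, $\lambda=\gamma=1$ and $\rho=5\%$. Condition (2) always holds, and the interval in Corollary 3.3(a) contains $[1.9,15]$. The table gives rounded solutions of (1) at $\tau=4$. These are evaluations of the formulas, not training runs.

| Method | $q$ | $c_+$ | $c_-$ | $w_z^\star$ | $t_-$ | Limiting WGA |
|---|---|---|---|---|---|---|
| Minimizer of $C$ | – | 1.05 | 20 | 0.17 | −0.27 | 0 |
| Upsampling | 50% | 0.004 | 16.3 | 0.17 | −0.26 | 0 |
| Upweighting | 5% | 0.08 | 1.49 | 0.03 | 0.29 | 1 |
| Rule (3) | 2.7% | 0.08 | 0.08 | 0 | 0.40 | 1 |

The three SGD rows share their objective, learning rate, batch size and number of steps.

## 5 Related Work

### 5.1 Resampling and Reweighting

An et al. (2021) explain why resampling can outperform reweighting, through stability and the choice among several local minima. Our objective has a single minimum, and the ranking is reversed. Li et al. (2024) prove that reweighting has larger gradient variance, and observe that upsampling converges faster and overfits sooner. LaBonte et al. (2024) observe that both methods can lose worst-group accuracy in long runs. We are not aware of an earlier proof that upweighting can succeed where upsampling fails on the same strongly convex objective, or of a counterpart to (3).

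### 5.2 Shortcuts and Memorization

The memorization account of shortcut learning is due to Sagawa et al. (2020). Importance weights lose their effect in unregularized overparameterized training (Byrd & Lipton, 2019; Zhai et al., 2023). Established remedies discard majority data (Sagawa et al., 2020) or change the loss (Behnia et al., 2022; Lu et al., 2022; Puli et al., 2023). Rule (3) keeps all the data and the ordinary balanced loss.

### 5.3 Implicit Regularization of SGD

Mirzaie et al. (2026) use the first-order modified loss of Smith et al. (2021). We analyze the iterates directly, since the rule requires $\tau_-\sim\log(1/\rho)$ for small $\rho$. Exact dynamics are known for reshuffled least squares (Lok et al., 2024), and for independently drawn batches over finitely many epochs (Fan & Wang, 2026).

The closest mechanism appears in Tang et al. (2025). For mini-batch Adam with weight decay, they use the fact that shared features are updated at every step, while a sample's noise is updated only occasionally. Reading weight decay as a memory timescale measured in epochs is due to Wang & Aitchison (2024). We compute this effect exactly for SGD and tune it separately for each group.

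## 6 Discussion

The weight of a group and the frequency of its visits play different roles. The weight determines the objective. The frequency determines how much of each sample is still memorized when it returns. In our model, equalizing this memory across groups removes the shortcut from balanced training.

The results concern linear models with group labels, a constant learning rate and nearly orthogonal noise. We use logistic loss with weight decay, whereas Mirzaie et al. use exponential loss on a ball. The exact rule is proved only for a fixed order. Finally, $b_-\ge1$ forces $\epsilon\lambda m_-\le\epsilon\lambda n_-$, so the mechanism needs appreciable weight decay. We do not claim that it explains their experiments on deep networks.

## A Theoretical Analysis

### A.1 Preliminaries

**Notation.** Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $n$ or the step. Put
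$$r=1-\epsilon\lambda,\qquad\hat\gamma_s=\sigma^2/n_s,\qquad\eta_s=\epsilon\omega_s/b_s,\qquad\kappa_s=\sigma^2\eta_s=\epsilon m_s\omega_s\hat\gamma_s .$$
Then $\epsilon\to0$, $1/\epsilon=O(n)$ and $\eta_s=O(1/n)$. Also $\hat\gamma_s\to\gamma_s$, $\epsilon\lambda m_s\to\tau_s$ and $\kappa_s\to\omega_s\gamma_s\tau_s/\lambda$. In formulas involving sample $i$, the letter $s$ denotes its group, and $J_i(k)=\mathbb 1\{i\in I_{s,k}\}$.

**Background.** For $d\ge n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $u=\sqrt n$, the matrix $E=(\xi_i^\top\xi_j/\sigma^2)_{ij}-I$ satisfies
$$\|E\|\le8\sqrt{n/d}$$
with probability tending to one. We fix such noise vectors, and take expectations over the sampler.

**Dual form.** Write $w_k=\sigma^{-2}\sum_iS_i(k)x_i$, where $S(0)=0$ and
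$$S_i(k+1)=rS_i(k)+\kappa_sJ_i(k)\,g(w_k^\top x_i). \tag{4}$$
Set $A_s(k)=\sigma^{-2}\sum_{i\in\text{group }s}S_i(k)$, $t_s(k)=a_s^\top v_k$ and $e(k)=ES(k)$. Then $v_k=\sum_sA_s(k)a_s$, and
$$w_k^\top x_i=t_s(k)+S_i(k)+e_i(k),\qquad\|w_{\xi,k}\|^2=\sigma^{-2}S(k)^\top(I+E)S(k). \tag{5}$$
Since $0<g<1$, we have $0\le A_s(k)\le\omega_s/\lambda$ and $|A_s(k+1)-A_s(k)|\le\epsilon$. Moreover,
$$0\le S_i(k)\le S_i^{\max}(k):=\kappa_s\sum_{l<k}r^{k-1-l}J_i(l),\qquad\mathbb E\,S_i^{\max}(k)^2=O(1). \tag{6}$$
For fixed or reshuffled order, the last bound holds because each pass contains one visit and $r^{m_s}\to e^{-\tau_s}<1$. For independent batches, the mean and variance of $S_i^{\max}(k)$ are at most $\kappa_s/(\epsilon\lambda m_s)$ and $\kappa_s^2/(\epsilon\lambda m_s)$.

With $\Phi$ the standard normal distribution function, the test accuracy on group $s$ is
$$\Phi\Big(\sqrt{\tfrac{d}{\gamma n}}\ \frac{a_s^\top v}{\|w_\xi\|}\Big). \tag{7}$$

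### A.2 Basic Lemmas

Let $P=B^2+1$ and $R=B^2-1$. The function $h_s(x)=\log\big(\omega_s/(\lambda x)-1\big)$ strictly decreases from $+\infty$ to $-\infty$ on $(0,\omega_s/\lambda)$.

**Lemma A.1** (The Limiting System).

*(i) System (1) has a unique solution. It is positive and smooth in $c$.*

*(ii) Increasing $c_-$ strictly decreases $A_+$, $A_-$ and $t_-$, and strictly increases $t_+$ and $A_+-A_-$. The same holds with the groups exchanged.*

*(iii) For the balanced objective, write $h=h_\pm$. Given $c_+\ge0$, let $x$ solve $h(x)=(4B^2/P+c_+)x$, and put*
$$c^\dagger(c_+)=\frac{h(Rx/P)}{Rx/P}.$$
*Then $c^\dagger$ is positive, continuous and strictly increasing. The margin $t_-$ has the sign of $c^\dagger(c_+)-c_-$, and $w_z^\star$ has the sign of $c_--c_+$.*

*Proof.* (i) Let $G=(a_s^\top a_{s'})_{s,s'}$, so that $t=GA$. System (1) is the stationarity condition of
$$\tfrac12A^\top(G+\operatorname{diag}c)A-\sum_s\int_0^{A_s}h_s(x)\,dx .$$
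This function is continuous and strictly convex on $\prod_s[0,\omega_s/\lambda]$. The infinite limits of $h_s$ force its minimizer into the interior. The Hessian there is $H=G+\operatorname{diag}D$, with $D_s=c_s-h_s'(A_s)>0$. Smoothness follows from the implicit function theorem.

(ii) The matrix $G$ has diagonal entries $P$ and off-diagonal entries $-R$. With $\mu=A_-/\det H>0$, implicit differentiation gives
$$\partial_{c_-}(A_+,A_-)=-\mu\,(R,\ P+D_+).$$
Consequently,
$$\partial_{c_-}t_-=-\mu(P^2-R^2+PD_+),\qquad\partial_{c_-}t_+=\mu RD_+,\qquad\partial_{c_-}(A_+-A_-)=\mu(2+D_+).$$
The computation for $c_+$ is symmetric.

(iii) We have $h(Rx/P)>h(x)>0$, so $c^\dagger>0$. Since $P^2-R^2=4B^2$, the pair $(A_+,A_-)=(x,Rx/P)$ solves (1) at $c=(c_+,c^\dagger(c_+))$, with $t_-=0$. Part (ii) then gives the sign of $t_-$ and the monotonicity of $c^\dagger$. Continuity follows from the formula. If $c_+=c_-$, uniqueness and symmetry give $A_+=A_-$. Part (ii) then gives the sign of $w_z^\star$. ∎

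The next lemma bounds the interaction between different noise vectors, uniformly in time. It adapts the dyadic argument of Rademacher and Menshov, with nonnegativity in place of orthogonality.

**Lemma A.2** (Cross Terms). *For each of the three samplers and each fixed $\theta>0$,*
$$\sup_{N\ge1}\ \mathbb E\sum_{k<N}e^{-\theta\epsilon(N-k)}\,\frac1n\sum_iJ_i(k)\,|e_i(k)|=O\big(\sqrt{n/d}\,\log n\big)=o(1).$$

*Proof.* Consider a window of $L=\lceil1/(\epsilon\lambda)\rceil$ steps starting at $k_0$. By (4), the vectors $W(j)=r^{-j}S(k_0+j)$, for $0\le j<L$, are entrywise nonnegative and nondecreasing in $j$. Put $W(-1)=0$. For an interval $F\subseteq\{0,\dots,L-1\}$, let $W_F=\sum_{j\in F}(W(j)-W(j-1))$, which is entrywise nonnegative.

Take the dyadic partitions of $\{0,\dots,L-1\}$ at $\ell=1+\lceil\log_2L\rceil$ scales. Every initial segment is a disjoint union of at most $\ell$ of their intervals. Within one partition, the vectors $W_F$ have nonnegative inner products, so their squared norms sum to at most $\|W(L-1)\|^2$. Summing over the intervals of all scales and using Cauchy–Schwarz,
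$$\sum_i\max_{j<L}e_i(k_0+j)^2\le\ell\sum_F\|EW_F\|^2\le\ell^2\|E\|^2\,\|W(L-1)\|^2 .$$
By (6) and $r^{-L}=O(1)$, the expectation is $O(n\|E\|^2\log^2n)$.

The number of visits to sample $i$ within the window has second moment $O(1)$, because $L/m_s=O(1)$. A second application of Cauchy–Schwarz gives
$$\mathbb E\sum_{k_0\le k<k_0+L}\frac1n\sum_iJ_i(k)|e_i(k)|=O(\|E\|\log n).$$
Sum over consecutive windows. Their discount factors decay geometrically, with ratio at most $e^{-\theta/\lambda}$. ∎

### A.3 Fixed-Order Results

*Proof of Theorem 3.1.* We construct a periodic orbit, prove that the iterates approach it, and read off the limits. The second stage uses a sector inequality and exponential weights, as in control-theoretic analyses of optimization (Lessard et al., 2016).

**The periodic orbit.** Put
$$\hat c_s=\hat\gamma_s\frac{\epsilon\lambda m_s\,r^{m_s-1}}{1-r^{m_s}},\qquad\hat A=A(\hat c),\qquad\psi_s=\frac{\lambda\hat A_s}{\omega_s},\qquad v^*=v(\hat c).$$
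Note that $\hat c\to c$. Extend the schedule periodically to negative times. Define the age $j_i(k)\in\{0,\dots,m_s-1\}$ so that the last visit to $i$ before step $k$ was at step $k-1-j_i(k)$. Set
$$S_i^*(k)=\frac{\kappa_s\psi_s\,r^{j_i(k)}}{1-r^{m_s}} .$$
Then
$$S_i^*(k+1)=rS_i^*(k)+\kappa_sJ_i(k)\psi_s,\qquad v^*=rv^*+\epsilon\sum_s\omega_s\psi_sa_s.$$
At a visit the age is $m_s-1$, so $S_i^*(k)=\hat c_s\hat A_s$. By (1), $g(a_s^\top v^*+S_i^*(k))=\psi_s$ at every visit.

**Convergence to the orbit.** By (2), we can fix $\theta\in(0,\lambda)$ such that, for each group,
$$\frac{\omega_s\gamma_s\tau_s}{e^{(1-\theta/\lambda)\tau_s}+1}<4\lambda. \tag{8}$$
Let $\tilde r=re^{\theta\epsilon}<1$ and $Q_s=\tilde r^{\,m_s}\to e^{-(1-\theta/\lambda)\tau_s}$. Define
$$\tilde v_k=e^{\theta\epsilon k}(v_k-v^*),\qquad\tilde S_i(k)=e^{\theta\epsilon k}\big(S_i(k)-S_i^*(k)\big),\qquad Z_i(k)=\tilde r^{-j_i(k)}\tilde S_i(k).$$
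For $i$ in the batch $I_k=\bigcup_sI_{s,k}$, let $u_i=e^{\theta\epsilon(k+1)}(g(w_k^\top x_i)-\psi_s)$.

We have $\tilde v_{k+1}=\tilde r\tilde v_k+\sum_{i\in I_k}\eta_su_ia_s$ and $\sum_{i\in I_k}\eta_s=\epsilon$. Cauchy–Schwarz gives
$$\|\tilde v_{k+1}\|^2-\|\tilde v_k\|^2\le\sum_{i\in I_k}\eta_s\big[2\tilde ru_i\,a_s^\top\tilde v_k+\epsilon\|a_s\|^2u_i^2\big]. \tag{9}$$

The variable $Z_i$ changes only at visits. At a visit, $\tilde r\tilde S_i(k)=Q_sZ_i(k)$ and $Z_i(k+1)=Q_sZ_i(k)+\kappa_su_i$. For $0<Q<1$ and $Z'=QZ+y$, expansion verifies the identity
$$2QZy+\frac{2Q}{1+Q}y^2-Q(Z'^2-Z^2)=\frac{Q(1-Q)}{1+Q}(Z+Z')^2\ge0. \tag{10}$$

Since $-\frac14\le g'\le0$, we have $(g(x)-g(x'))(x-x')\le-4(g(x)-g(x'))^2$. Apply this with $x=w_k^\top x_i$ and $x'=a_s^\top v^*+S_i^*(k)$. Use (5) and $|g(x)-g(x')|\le1$, and multiply by $re^{2\theta\epsilon(k+1)}$. The result is
$$\tilde ru_i\big(a_s^\top\tilde v_k+\tilde S_i(k)\big)\le-4ru_i^2+e^{2\theta\epsilon(k+1)}|e_i(k)|. \tag{11}$$

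Now let $V_k=\|\tilde v_k\|^2+\sigma^{-2}\sum_iQ_sZ_i(k)^2$. Combining (9)–(11) with $\kappa_s/\sigma^2=\eta_s$,
$$V_{k+1}-V_k\le\sum_{i\in I_k}\eta_s\Big[\Big(-8r+\epsilon\|a_s\|^2+\frac{2\kappa_sQ_s}{1+Q_s}\Big)u_i^2+2e^{2\theta\epsilon(k+1)}|e_i(k)|\Big].$$
By (8), the coefficient of $u_i^2$ is negative for large $n$. Also $V_0=O(1)$ and $\eta_s=O(1/n)$. Summing over steps and applying Lemma A.2 shows that $e^{-2\theta\epsilon k}V_k\to0$ uniformly over $k\ge K$. Since $|\tilde S_i|\le|Z_i|$ and $Q_s$ is bounded below,
$$\sup_{k\ge K}\Big(\|v_k-v^*\|^2+\sigma^{-2}\|S(k)-S^*(k)\|^2\Big)\to0. \tag{12}$$

**The limits.** Continuity of $A(\cdot)$ gives $v^*\to v(c)$. At every step, each age is shared by exactly $b_s$ samples of group $s$. Summing the geometric series gives
$$\sigma^{-2}\|S^*(k)\|^2=\sum_s\hat\gamma_s\hat A_s^2\,\frac{\epsilon\lambda m_s}{1+r}\cdot\frac{1+r^{m_s}}{1-r^{m_s}}\to\nu^2 .$$
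With (5) and (12), this proves the limit of the noise norm. The accuracy statements follow from (7) and $\log\Phi(-x)\sim-x^2/2$.

The mean of $S_i^*$ over one pass is $\hat\gamma_s\hat A_s$, and $K/m_s\to\infty$. Averaging (12) therefore gives the statement for the averaged iterate.

For the minimizer, let $A^\circ=A(\hat\gamma_+,\hat\gamma_-)$ and $w^\circ=\sum_i(A_s^\circ/n_s)x_i$. This vector has memories $\hat\gamma_sA_s^\circ$ and cross terms $\|e\|=O(\sqrt n\|E\|)$. By (1), $\nabla C(w^\circ)$ is a combination of the $x_i$ with coefficients $O(|e_i|/n)$. The data matrix has norm $O(\sqrt n)$, so $\|\nabla C(w^\circ)\|=O(\|E\|)$. By strong convexity, the minimizer is within $o(1)$ of $w^\circ$, and (5) gives its limits. ∎

*Proof of Theorem 3.2.* (a) As $q$ increases, $c_-=\gamma_-T(\tau\rho/q)$ strictly increases and $c_+$ strictly decreases. Apply Lemma A.1(ii).

(b) Since
$$c_s=\frac{\gamma\tau}{q_s(e^{\tau\rho_s/q_s}-1)}, \tag{13}$$
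equation (3) says that $c_-=c_+$. The difference $c_--c_+$ is continuous and strictly increasing in $q$. It is negative near $q=0$, and at $q=\rho$ it equals $(\gamma_--\gamma_+)T(\tau)>0$. So it has a unique zero $q^\star$, and $q^\star<\rho$. Lemma A.1(iii) gives the sign of $w_z^\star$.

Let $\rho\to0$ at $q=q^\star$. Then $\tau_+\to\tau$, so $T(\tau_-)\sim\rho T(\tau)$. Hence $\tau\rho/q^\star=\tau_-\sim\log(1/\rho)$.

At $q^\star$, the left side of (2) is $\frac12c_s\tanh(\tau_s/2)<\frac12\gamma_+<\gamma$. Thus $\gamma\le4\lambda$ suffices. Finally, $t_\pm=2A_+>0$, so Theorem 3.1 gives $\mathrm{WGA}\to1$.

(c) The function $\phi_s(x)=x(e^{\tau\rho_s/x}-1)$ strictly decreases from $\infty$ to $\tau\rho_s$ on $(0,\infty)$. Hence $\sum_s\phi_s^{-1}(y)$ strictly decreases from $\infty$ to $0$ on $y>\tau\max_s\rho_s$, and it equals one exactly once. This gives the shares.

The proofs of Lemma A.1(i), Lemma A.2 and (12) apply unchanged to finitely many groups with fixed signal vectors, with $t=GA$ in (1). By (13), all $c_s$ equal some $\bar c$. Since $\sum_sa_s=(2^p,0,\dots,0)$, the unique solution has $A_s=x$ for all $s$, where $\lambda x=2^{-p}g((2^p+\bar c)x)$. Thus $v(c)=(2^px,0,\dots,0)$. ∎

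**The exponent at $q^\star$.** Consider any vector in the span of the data with $w_z=0$ and $w_y>0$. It has $A_+=A_-=x$ and $t_\pm=2x$ for some $x>0$. By (5) and Cauchy–Schwarz within each group,
$$\|w_\xi\|^2\ge(1-o(1))(\gamma_++\gamma_-)x^2.$$
Its exponent is therefore at most $2/(\gamma(\gamma_++\gamma_-))=2\rho(1-\rho)/\gamma^2$. By Theorem 3.1, the averaged iterate attains this value. Subsampling replaces $\gamma_+$ by $\gamma_-$, which gives the bound $\rho/\gamma^2$.

*Proof of Corollary 3.3.* We always have $0<c_+<\gamma_+$. For $q\ge\rho$, Theorem 3.2(b) gives $w_z^\star>0$, so $t_-<t_+$.

(a) Under upweighting, $\tau_-=\tau\ge\tau_2$. Thus $c_-\le c^\dagger(0)<c^\dagger(c_+)$, and $t_->0$. Under upsampling, $\tau_-=2\rho\tau\le\tau_1$. Thus $c_-\ge c^\dagger(\gamma_+)>c^\dagger(c_+)$, and $t_-<0$. Apply Theorem 3.1. The last assertion follows from $\gamma_+=\gamma_-\rho/(1-\rho)\to0$ and continuity.

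(b) Both runs have $\tau_-=2\rho\tau$. Passing to upweighting lowers $\tau_+$ from $2(1-\rho)\tau$ to $2\rho\tau$. Since $\gamma_+<\gamma_-$, condition (2) for the majority now follows from that for the minority.

The change leaves $c_-$ fixed and raises $c_+$. By Lemma A.1(ii), $t_-$ rises and both $A_s$ fall. The factor $U(\tau_+)$ also falls. Hence $t_-^2/\nu^2$ strictly increases. ∎

### A.4 Results for Random Samplers

*Proof of Theorem 3.4.* Below, $C_0$ may change from line to line and depends only on $B,\lambda,\gamma_-$. Recall that $\gamma_+<\gamma_-$. Since $v_K$ is bounded, the noise event excluded in Appendix A.1 contributes $o(1)$.

Let $\hat c_s$ be $\hat\gamma_s$ or $0$, according to the choice of $c_s$. Define a comparison process, driven by the actual margins $t_s(k)$:
$$\bar A_s(0)=0,\qquad\bar A_s(k+1)=r\bar A_s(k)+\epsilon\omega_s\bar g_s(k),\qquad\bar g_s(k)=g\big(t_s(k)+\hat c_s\bar A_s(k)\big).$$
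Like $A_s$, it stays in $[0,\omega_s/\lambda]$ and moves by at most $\epsilon$ per step. We first show that
$$\sup_k\mathbb E|A_s(k)-\bar A_s(k)|\le C_0\delta_s+o(1). \tag{14}$$

**Rare visits ($c_s=0$).** By (4)–(6), for every $N$,
$$|A_s(N)-\bar A_s(N)|\le\frac{\epsilon}{b_s}\sum_{k<N}r^{N-1-k}\sum_{i\in I_{s,k}}\Big(\min\{1,S_i^{\max}(k)\}+|e_i(k)|\Big).$$
The cross terms contribute $o(1)$ in expectation, by Lemma A.2. Under either sampler, $\mathbb P(J_i(l)=1\mid J_i(k)=1)\le1/m_s$ for $l<k$. Use a union bound for visits with $k-l\le m_s/\sqrt{\tau_s}$, and sum the geometric series for the others. Uniformly in $i$ and $k$, this gives
$$\mathbb E\big[\min\{1,S_i^{\max}(k)\}\mid J_i(k)=1\big]\le\tau_s^{-1/2}+\frac{\gamma_s}{\lambda}e^{-\sqrt{\tau_s}}+o(1).$$
Since $e^{-x}\le1/x$ and $\epsilon\sum_{j\ge0}r^j=1/\lambda$, (14) follows.

**Frequent visits ($c_s=\gamma_s$).** We may assume $\tau_s\le\min\{1,\lambda/\gamma_-\}$, since otherwise (14) follows from boundedness. Then $\kappa_s\le1+o(1)$. Fix $i$ in group $s$ and put
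$$\Delta(k)=\frac{S_i(k)}{\hat\gamma_s}-\bar A_s(k),\qquad M(N)=\epsilon\omega_s\sum_{k<N}r^{N-1-k}\big(m_sJ_i(k)-1\big)\bar g_s(k).$$
By the mean value theorem, $g(w_k^\top x_i)=\bar g_s(k)-\beta_k(\hat\gamma_s\Delta(k)+e_i(k))$ for some $\beta_k\in[0,\frac14]$. Hence
$$(\Delta-M)(k+1)=\big(r-\kappa_sJ_i(k)\beta_k\big)(\Delta-M)(k)-\epsilon\omega_sm_sJ_i(k)\beta_k\big(\hat\gamma_sM(k)+e_i(k)\big).$$
The first factor lies in $[0,r]$ for large $n$, so
$$|\Delta(N)|\le|M(N)|+\epsilon\sum_{k<N}r^{N-1-k}\,m_sJ_i(k)\big(\hat\gamma_s|M(k)|+|e_i(k)|\big). \tag{15}$$

We claim that $\mathbb E|M(k)|$ and $\mathbb E[m_sJ_i(k)|M(k)|]$ are both at most $C_0\sqrt{\tau_s}$ for large $n$.

For independent batches, $J_i(k)$ has mean $1/m_s$ and is independent of the past. The two expectations are therefore equal, and the summands of $M$ are orthogonal. Thus
$$\mathbb EM(k)^2\le\frac{\epsilon^2m_s}{1-r^2}\le\frac{\epsilon m_s}{\lambda}\le C_0\tau_s.$$

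For reshuffling, the partial sums of $m_sJ_i(k)-1$ are bounded by $m_s$ in absolute value. Also $|\bar g_s(k+1)-\bar g_s(k)|\le C_0\epsilon$. So the sequence $r^{N-1-k}\bar g_s(k)$, for $k<N$, is bounded by one and has total variation at most $C_0$. Summation by parts gives the deterministic bound $|M(N)|\le C_0\epsilon m_s\le C_0\tau_s$. Since $\mathbb E[m_sJ_i(k)]=1$ and $\tau_s\le1$, the claim follows.

The group average of $\Delta(N)$ is $A_s(N)-\bar A_s(N)$. Averaging (15) over the group, and using the claim and Lemma A.2, proves (14).

**Contraction.** Define $\Psi(x)_s=rx_s+\epsilon\omega_s\,g((Gx)_s+\hat c_sx_s)$. It has the fixed point $A(\hat c)$. Row $s$ of its Jacobian has entries $r-\epsilon\omega_s\beta(P+\hat c_s)$ and $\epsilon\omega_s\beta R$, for some $\beta\in[0,\frac14]$. For large $n$ both are nonnegative, and their sum is at most $r$. So $\Psi$ is $r$-Lipschitz in the maximum norm. Moreover,
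$$\|\bar A(k+1)-\Psi(\bar A(k))\|_\infty\le C_0\epsilon\|A(k)-\bar A(k)\|_\infty .$$
Iterating and using (14),
$$\mathbb E\|\bar A(K)-A(\hat c)\|_\infty\le r^K/\lambda+C_0(\delta_++\delta_-)+o(1).$$
Finally, $r^K\to0$ and $A(\hat c)\to A(c)$. One more application of (14) proves the theorem. ∎

*Proof of Corollary 3.5.* Under upweighting, $\tau_\pm=\tau\ge C_1$. We apply Theorem 3.4 with $c=(0,0)$, where $t_+=t_->0$. Under upsampling, $\tau_+=2(1-\rho)\tau\ge C_1$ and $\tau_-=2\rho\tau\le2/C_1$. We apply it with $c=(0,\gamma_-)$, where $t_-<0$ by Lemma A.1(iii).

These margins depend only on $B,\lambda,\gamma_-$. In both cases $\delta_++\delta_-\le3/\sqrt{C_1}$. For $C_1$ large enough, Markov's inequality shows that, with probability at least $1-\zeta/2$, the actual margins have the stated signs and at least half the stated magnitudes. By (5) and (6), $\|w_{\xi,K}\|$ is bounded in probability. Since $d/n\to\infty$, formula (7) completes the proof. ∎
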